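# Simulating $T$ Weisfeiler-Lehman Iterations with ReLU Graph Neural Networks of Width $w$ Takes Depth $\Theta(T\log n/\log w)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand et al. showed that a randomized Graph Neural Network (GNN) can simulate one iteration of the Weisfeiler-Lehman (WL) test on $n$-node graphs with $\mathrm{polylog}(n)$ ReLU units and $O(\log n)$-bit messages. Their lower bounds do not grow with the number $T$ of iterations. This leaves open whether the logarithmic cost can be paid just once for the whole test.

We show that it cannot. For $T\le n^{1-\varepsilon}$, a ReLU GNN of width $w$ needs depth $\Omega(T\log n/\log w)$ to match $T$ iterations, and a ReLU GNN of any shape needs $\Omega(T\log n)$ units. Both bounds are tight. They allow arbitrary real weights, message passing in every layer, and a success probability exponentially small in $T\log n$. We also give a single pair of graphs on which binary features with sum aggregation require $\Omega(T\sqrt{\log n})$ bits per edge, for arbitrary combine functions. For separating two nodes that differ after three iterations, $\Theta(\sqrt{\log n})$ bits are necessary and sufficient.

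## 1 Introduction

Message passing GNNs can distinguish exactly the graphs that the WL test distinguishes [XHLJ19, MRF+19]. Aamand et al. [ACI+22] made this equivalence efficient. With random weights, they simulate one iteration using $\mathrm{polylog}(n)$ ReLU units and binary features of length $O(\log n)$. They also obtain a tradeoff: depth $O(t)$ per iteration suffices with $n^{O(1/t)}\mathrm{polylog}(n)$ units.

To run $T$ iterations, they repeat the construction $T$ times. Their lower bounds do not show that this is necessary. The bound of $\Omega(\log n)$ bits applies to the total traffic on an edge. The bound of $\Omega(\log n)$ units applies to one isolated iteration with adversarial inputs, and they ask for a bound that starts from a graph and its initial labels. Both bounds are consistent with a much cheaper simulation that pipelines its hash computations, starting each iteration before the previous one has finished. Such a GNN might have constant width, one-bit messages, and total depth $O(T+\log n)$.

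**Our Results.** We rule this out by proving lower bounds that add up over the iterations (Table 1). All our hard instances are simple graphs with uniform initial labels.

*Table 1: Total cost of matching $T\le n^{1-\varepsilon}$ iterations of the WL test.*

| Resource | Lower bound (this paper) | Upper bound |
|---|---|---|
| Depth at width $4\le w\le n$ | $\Omega(T\log n/\log w)$ | $O(T\log n/\log w)$, Theorem 4.1 |
| ReLU units | $\Omega(T\log n)$ | $O(T\log n)$, Theorem 4.1 |
| Bits per edge, aggregates as short as messages | $\Omega(T\log n)$ | $O(T\log n)$ [ACI+22] |
| Bits per edge, exact sums of binary features | $\Omega(T\sqrt{\log n})$ | $O(T\log n)$ [ACI+22] |

Our main result (Theorem 2.3) is an explicit family of $n^{\Omega(T)}$ pairs of graphs. The WL test distinguishes every pair within $T$ iterations, but a ReLU GNN with layer widths $w_1,\dots,w_L$ distinguishes at most $\prod_k(30w_k)$ of them. Thus an average of $t$ layers per iteration forces width $n^{\Omega(1/t)}$, up to a constant factor. The exponent in the tradeoff of [ACI+22] therefore has the right order, even if the extra layers may pass messages. When $T$ is at most a small power of $n$, the same bounds hold on one fixed graph, with weights chosen for that graph (Theorem 2.5).

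Our second construction bounds communication (Theorem 3.4). It gives nodes unlimited memory and computation and uses one fixed pair of graphs. It implies that a GNN with $O(T)$ layers and a constant number of integer message coordinates needs $\Omega(\log n)$ bits per message. For binary coordinates it gives $\Omega(\sqrt{\log n})$ bits per iteration. The square root is the true answer for three iterations (Theorem 4.2). For large $T$, we do not close the gap in the last row of the table.

**Related work.** Khalife and Basu [KB23] showed that a fixed piecewise polynomial GNN, run for a fixed number of rounds, fails on some trees of depth two. Amir et al. [AGA+23] showed that sums of piecewise linear features are not injective on multisets. With non-polynomial analytic activations and exact arithmetic, one feature suffices [AGA+23, BKR24], so our first bound must depend on the activation. Loukas [Lou20] derived depth-width tradeoffs for global graph problems from distributed computing. Cui et al. [CGWS26] proved communication bounds for one WL step, including polynomial bounds for zero-error simulation. Those arguments count transmitted bits and do not constrain real-valued features. We know of no earlier lower bound for bounded-error simulation that multiplies $T$ by a growing function of $n$.

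### 1.1 Preliminaries

**Notation.** Logarithms are to base 2. The neighborhood $\mathcal N(v)$ of a node in a simple graph excludes $v$. Throughout, $\varepsilon>0$ is fixed and $n$ is sufficiently large.

**GNNs.** A *ReLU GNN* of depth $L$ starts from $h_v^{(0)}=1$ and computes

$$h_v^{(k)}=\mathrm{ReLU}\Big(A_kh_v^{(k-1)}+B_k\sum_{u\in\mathcal N(v)}h_u^{(k-1)}+c_k\Big)\in\mathbb R^{w_k},\qquad k=1,\dots,L,$$

with arbitrary real weights. Its *width* is $\max_k w_k$ and its *size* is $\sum_k w_k$. A multilayer combine function corresponds to layers with $B_k=0$. A signed value $x$ can be carried as $\mathrm{ReLU}(x)$ and $\mathrm{ReLU}(-x)$.

**Protocols.** In a *protocol*, the feature of a node is its *history*, the list of aggregates it has received. In each round, all nodes apply the same arbitrary function to their histories and send the result to their neighbors.

- In a *$b$-bit sum protocol*, messages lie in $\{0,\dots,2^b-1\}$ and are added exactly. A GNN layer that sends $d$ such coordinates amounts to $d$ rounds.
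- In a *$b$-bit monoid protocol*, messages are added in a commutative monoid with at most $2^b$ elements, which may depend on the round. Examples are modular sums, saturating sums of nonnegative integers, and maxima.

The construction of [ACI+22] uses each aggregate only through one linear form modulo a prime of size $\mathrm{poly}(n)$. It is therefore a protocol of either kind with $b=O(\log n)$ and $T$ rounds.

**The WL Test.** All labels $\ell_v^{(0)}$ are equal, and $\ell_v^{(t)}$ consists of $\ell_v^{(t-1)}$ and the multiset of the neighbors' previous labels. The test distinguishes two graphs within $T$ iterations if their multisets of labels $\ell^{(T)}$ differ. A GNN or protocol *distinguishes* two graphs if their multisets of features differ at some layer.

**Definition 1.1 (Matching the WL Test).** A distribution over GNNs *matches $T$ iterations on $n$ nodes* if it distinguishes, with probability at least $1/2$, each pair of graphs on at most $n$ nodes that the WL test distinguishes within $T$ iterations.

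This is weaker than the requirement in [ACI+22], since no layer has to reproduce the WL labels.

**Multigraphs.** We describe our instances by symmetric matrices $M$ of nonnegative integers. Node $u$ counts $v$ as a neighbor $M_{uv}$ times, and a loop adds 1 to a diagonal entry.

If all entries are at most $H$, the *lift* of $M$ is the simple bipartite graph on $V\times\{0,1\}\times\mathbb Z_H$ that joins $(u,0,y)$ to $(v,1,z)$ when $(z-y)\bmod H<M_{uv}$. Every copy of $u$ has exactly $M_{uv}$ neighbors among the copies of $v$. By induction, it has the same labels and features as $u$. Hence passing to simple graphs only multiplies the number of nodes by $2H$.

Let $a^+,a^-$ be nodes of $M$ without loops. Write $M^0$ for $M$ with a loop added at each of them, and $M^1$ for $M$ with an edge added between them.

**Lemma 1.2.**

1. *If a GNN or protocol run on $M^0$ gives $a^+$ and $a^-$ equal features at every layer, then it does not distinguish $M^0$ from $M^1$.*
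2. *Suppose $a^+$ and $a^-$ have a common degree in $M^0$ that no other node has. If they have different labels at iteration $t\ge1$ in $M^1$, then WL distinguishes $M^0$ from $M^1$ within $t+1$ iterations.*

*Proof.* For (1), replacing the loops by the edge changes no aggregate, so the two runs coincide. For (2), in $M^0$ the node $a^+$ has a neighbor with its own label $\ell^{(t)}$. No node of the same degree in $M^1$ does. The label $\ell^{(t+1)}$ records both this property and the degree. ∎

### 1.2 Overview of Our Techniques

Both constructions are chains of gadgets that we call *relays*. A relay has two input nodes and two output nodes. Once WL separates the inputs, it separates the outputs within three more iterations. Encoding a signal by a pair of nodes, and joining pairs straight or crossed, follows [CFI92, Gro99]. Our relays slow a GNN down, and they are too symmetric for it to prepare while it waits for the signal.

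**Construction 1 (Section 2).** After the inputs separate, $N$ nodes of the relay receive equally spaced points on a line. A piecewise linear map followed by a sum confuses $\{j-1,j+1\}$ with $\{j,j\}$ unless it bends near $j$. This observation is from [ACI+22]. We place such a comparison at one secret position and a decoy at every other position. Until the GNN bends at the secret position, its entire computation is independent of that position and of all later secrets. As in Telgarsky's count of linear pieces [Tel16], each layer multiplies the number of bends by $O(w)$. The count restarts from zero in every relay.

**Construction 2 (Section 3).** Here the relay has one node for each point of a $2D$-dimensional box. During $D$ rounds, such a node learns only $D$ linear forms in its coordinates. Discrete tomography provides signed sets of points that cancel under many projections [MPŠ08, AL15]. We use one of size $2^{O(D^2)}$ that cancels under every projection a one-bit protocol can produce. This delays the signal by $D=\Omega(\sqrt{\log n})$ rounds.

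## 2 First Construction: Depth and Size of ReLU GNNs

**The Graphs.** Fix $s\ge1$ and $N\ge8$. Take nodes $a_g^+,a_g^-$ for $0\le g\le s$, with a loop at $a_0^+$. For $1\le g\le s$, relay $g$ has inputs $a_{g-1}^\pm$, outputs $a_g^\pm$, and the following nodes for each $j\in\{0,\dots,N-1\}$. Subscripts are read modulo $N$.

1. A *line node* $x_j$ is joined to $a_{g-1}^+$ with multiplicity $j$ and to $a_{g-1}^-$ with multiplicity $N-1-j$.
2. Two *probes* $p_j^+,p_j^-$ are each joined to $x_{j-1},x_j,x_{j+1}$ with multiplicities $(1,2,1)$. In addition, $p_j^+$ has one edge to $a_g^+$, and $p_j^-$ has one edge to $a_g^-$.

To *arm* the relay at $j$, change the multiplicities $(1,2,1)$ to $(2,0,2)$ for $p_j^+$ and to $(0,4,0)$ for $p_j^-$. This preserves all degrees.

For a *key* $\kappa\in\mathbb Z_N^s$, let $M_\kappa$ have relay $g$ armed at $\kappa_g$ for every $g$. Form $M_\kappa^0$ and $M_\kappa^1$ using the nodes $a_s^\pm$. Their lifts have $2N(s(3N+2)+2)\le8sN^2$ nodes.

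**Correctness of Construction.**

**Lemma 2.1.** *The WL test distinguishes $M_\kappa^0$ from $M_\kappa^1$ within $3s+2$ iterations.*

*Proof.* In either multigraph, probes have degree 5, the nodes $a_s^\pm$ have degree $N+1$, and line nodes have degree $N+7$. All other nodes have degree at least $N(N-1)/2$.

The nodes $a_0^\pm$ have different labels at iteration 1. Suppose the inputs of relay $g$ have different labels at iteration $t\ge1$. Then $x_j$ has exactly $j$ neighbors with the label of $a_{g-1}^+$. So the line nodes of the relay have distinct labels at iteration $t+1$.

The probe $p_{\kappa_g}^-$ now sees some label at least four times, while each $p_j^+$ sees every label at most three times. At iteration $t+2$, the label of $p_{\kappa_g}^-$ therefore differs from that of every $p_j^+$. By degree, it also differs from the labels of the other neighbors of $a_g^+$. Hence $a_g^\pm$ have different labels at iteration $t+3$. Apply Lemma 1.2(2) at iteration $3s+1$. ∎

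**Complexity of the GNN.**

**Lemma 2.2.** *Fix a ReLU GNN with widths $w_1,\dots,w_L$. The number of keys $\kappa$ for which it gives $a_s^+$ and $a_s^-$ different features in $M_\kappa^0$, at some layer, is at most*

$$\binom Ls\prod_{k=1}^L(12w_k+3).$$

*Proof.* For a key $\kappa$ and $0\le g\le s$, let $R_g$ be the run of the GNN on the version of $M_\kappa^0$ in which only relays $1,\dots,g$ are armed. The run $R_g$ depends only on $\kappa_1,\dots,\kappa_g$, and $R_s$ is the actual run. Call a relay *quiet* at a layer if its line nodes share one feature, its probes share one feature, and its outputs share one feature.

*Step 1: symmetry.* At every layer of $R_{g-1}$:

- relay $g$ satisfies $h(p_j^+)=h(p_j^-)$ for all $j$, and $h(a_g^+)=h(a_g^-)$;
- relays $g+1,\dots,s$ are quiet.

Both statements hold at layer 0. Assume they hold at some layer. Then $p_j^+$ and $p_j^-$ receive equal sums in each relay $f\ge g$. The two outputs of such a relay receive equal sums from its probes. Each also receives $N(N-1)/2$ copies of the common line feature of relay $f+1$, or its own feature if $f=s$.

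In a relay $f>g$, every line node receives $N-1$ copies of the common input feature and eight copies of the probe feature. Every probe receives four copies of the line feature and one of the output feature. So both statements hold at the next layer.

*Step 2: bends multiply slowly.* A sequence $F$ indexed by $\mathbb Z_N$ *bends* at $j$ if $F_{j-1}-2F_j+F_{j+1}\ne0$. Let $K_{g,k}$ be the set of bends of the sequence $(h^{(k)}(x_j),h^{(k)}(p_j^+))_j$ in relay $g$ during $R_{g-1}$. We claim that

$$|K_{g,k}|+1\le(12w_k+3)\,(|K_{g,k-1}|+1).\tag{1}$$

Write $h=h^{(k-1)}$. By Step 1, the sums received by $x_j$ and $p_j^+$ are, respectively,

$$j\,h(a_{g-1}^+)+(N-1-j)\,h(a_{g-1}^-)+2h(p_{j-1}^+)+4h(p_j^+)+2h(p_{j+1}^+)$$

and

$$h(x_{j-1})+2h(x_j)+h(x_{j+1})+h(a_g^+).$$

So the $2w_k$ scalar sequences entering the ReLUs of layer $k$ can bend only in

$$K'=(K_{g,k-1}+\{-1,0,1\})\cup\{0,N-1\}.$$

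The points of $K'$ cut $\{0,\dots,N-1\}$ into fewer than $|K'|$ intervals, on each of which these sequences are affine. Applying ReLU to an affine sequence creates at most two bends, both adjacent to its sign change. Hence

$$|K_{g,k}|\le(4w_k+1)|K'|\le(4w_k+1)(3|K_{g,k-1}|+2),$$

which implies (1).

*Step 3: the key stays hidden.* Put $\sigma_0=0$. For $g\ge1$, let $\sigma_g$ be the first layer $k\le L$ with $\kappa_g\in K_{g,k}$, or $\infty$ if there is none. We claim that each of $R_g,\dots,R_s$ agrees with $R_{g-1}$, at all nodes, through layer $\min(\sigma_g,L)$.

Arming a relay at $j$ changes the sums received by $p_j^\pm$ by

$$\pm\big(h(x_{j-1})-2h(x_j)+h(x_{j+1})\big).$$

It changes the sums received by three line nodes by multiples of $h(p_j^+)-h(p_j^-)$, and it changes no other sum. Evaluate these expressions on the features of $R_{g-1}$ at a layer $k<\sigma_g$, with $j=\kappa_f$ in a relay $f\ge g$. They all vanish, by Step 1 and the definition of $\sigma_g$. Thus agreement at layer $k$ gives agreement at layer $k+1$, proving the claim.

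*Step 4: counting.* We have

$$K_{g,k}=\emptyset\qquad\text{for all }k\le\min(\sigma_{g-1},L).\tag{2}$$

For $g=1$, this holds because the initial features are constant. For $g\ge2$, Step 3 shows that $R_{g-1}$ agrees on these layers with $R_{g-2}$, where relay $g$ is quiet.

Suppose $R_s$ separates $a_s^+$ from $a_s^-$. The run $R_{s-1}$ never does, so $\sigma_s\le L$ by Step 3. Then (2) gives $0<\sigma_1<\dots<\sigma_s\le L$. There are $\binom Ls$ such sequences. Fix one.

Given $\kappa_1,\dots,\kappa_{g-1}$, the set $K_{g,\sigma_g}$ is determined, and it contains $\kappa_g$. By (1) and (2), its size is at most

$$\prod_{\sigma_{g-1}<k\le\sigma_g}(12w_k+3).$$

These ranges of $k$ are disjoint for different $g$. Multiplying over $g$ proves the lemma. ∎

Since $\binom Ls\le2^L$ and $24w_k+6\le30w_k$, Lemmas 1.2, 2.1 and 2.2 give our main result.

**Theorem 2.3.** *For all $s\ge1$ and $N\ge8$, there is an explicit family of $N^s$ pairs of graphs, each graph having at most $8sN^2$ nodes, with the following properties. The WL test distinguishes every pair within $3s+2$ iterations. A ReLU GNN with widths $w_1,\dots,w_L$ distinguishes at most $\prod_{k=1}^L(30w_k)$ of the pairs, and none if $L<s$.*

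**Corollary 2.4.** *Let $5\le T\le n^{1-\varepsilon}$. Matching $T$ iterations on $n$ nodes with ReLU GNNs requires size $\Omega(T\log n)$. At width $w\ge2$, it requires depth $\Omega(T\log n/\log w)$. For some $\gamma=\gamma(\varepsilon)>0$, both bounds persist if the success probability $1/2$ is lowered to $n^{-\gamma T}$.*

*Proof.* Take $s=\lfloor(T-2)/3\rfloor\ge T/7$ and $N=\lfloor\sqrt{n^\varepsilon/8}\rfloor$. Suppose each pair is distinguished with probability at least $N^{-s/2}$. By averaging, some GNN in the support distinguishes at least $N^{s/2}$ pairs. Therefore

$$\sum_{k=1}^L\log(30w_k)\ge\frac s2\log N=\Omega(T\log n).$$

The $k$th summand is at most $5w_k$ and at most $6\log w$. ∎

The weights in [MRF+19] may depend on the input graph. Putting many of our pairs into one graph gives the same bounds in that setting. The proof is in Appendix A.

**Theorem 2.5.** *There is a constant $c>0$ such that, for $5\le T\le n^c$, some graph $G$ with at most $n$ nodes has the following property. Consider any ReLU GNN whose final features separate all nodes of $G$ with different labels $\ell^{(T)}$. Its size is $\Omega(T\log n)$. If its width is at most $w$, where $w\ge2$, its depth is $\Omega(T\log n/\log w)$.*

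**Remark 2.6.** Theorem 2.3 survives several additions to the model. Extra coordinates without a ReLU create no bends outside $K'$, so they need not be counted in $w_k$. A global sum readout in each layer adds the same vector at every node. Mean aggregation divides by degrees, which are unchanged by arming and equal among the nodes compared in the proof.

## 3 Second Construction: Message Size via Discrete Tomography

Fix integers $s,D,b\ge1$. Let

$$H=2^{12bD},\qquad X=\{0,\dots,H-1\}^m,$$

where $m=2D$ for sum protocols and $m=2$ for monoid protocols. Call a function on $X$ *observable* if it has the form

$$f(x)=\sum_{i=1}^m\big(x_i\alpha_i+(H-1-x_i)\beta_i\big).$$

Here $\alpha_i$ and $\beta_i$ are $D$-tuples of messages. Addition is coordinatewise, over the integers for sum protocols and over any $D$ permitted monoids for monoid protocols. The next lemma uses a pigeonhole argument of the kind found in [MPŠ08, AL15].

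**Lemma 3.1.** *There is a nonzero $\mu:X\to\{-1,0,1\}$ that sums to zero on every level set of every observable function.*

*Proof.* For sum protocols, $f(x)$ is a constant plus $\Lambda x$, where $\Lambda$ is a $D\times2D$ integer matrix with entries of absolute value below $2^b$. There are at most $2^{4bD^2}$ such matrices. Each has at most

$$(2D\cdot2^bH)^D\le2^{14bD^2}$$

nonempty level sets in $X$.

For a subset of $X$, record how many of its points lie in each of these level sets. Each count takes $24bD^2+1<2^{5bD^2}$ bits. The record therefore has fewer than $2^{23bD^2}$ bits, while $|X|=2^{24bD^2}$. Two distinct subsets must have the same record. Let $\mu$ be the difference of their indicators.

For monoid protocols, the tuples lie in a monoid with at most $Q=2^{bD}$ elements. The multiples $t\alpha$ of any element are periodic for $t\ge Q$, with period at most $Q$. Hence on

$$Y=\{(t,0):Q\le t\le H-1-Q\},$$

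each observable function depends only on $t$ modulo some $p\le Q^2$. These moduli have at most $Q^4$ residue classes in total. Recording the size of a subset of $Y$ in each class takes at most $12Q^4\log Q<Q^{11}\le|Y|$ bits. Again two subsets share a record, and we take the difference of their indicators. ∎

The zero function is observable, so $\sum_x\mu(x)=0$.

**The Graphs.** For $1\le g\le s$, relay $g$ has inputs $a_{g-1}^\pm$, outputs $a_g^\pm$, and the following nodes.

1. For $1\le i\le m$, *channel nodes* $c_i^+$ and $c_i^-$ are joined with multiplicity $i$ to $a_{g-1}^+$ and $a_{g-1}^-$, respectively.
2. For each $x\in X$, a *box node* $x$ is joined to each $c_i^+$ with multiplicity $x_i$ and to each $c_i^-$ with multiplicity $H-1-x_i$.
3. The box node $x$ is also joined to $a_g^\pm$ with multiplicity $1\pm\mu(x)$.

Finally, delete $a_0^-$. Call the result $M$, and form $M^0,M^1$ using $a_s^\pm$. There are at most $2s|X|$ nodes, and all multiplicities are at most $H$. So the lifts have at most $4sH|X|$ nodes.

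**Correctness of Construction.**

**Lemma 3.2.** *In both $M^0$ and $M^1$, the nodes $a_s^\pm$ have different labels at iteration $3s$. The WL test distinguishes $M^0$ from $M^1$ within $3s+1$ iterations.*

*Proof.* The degrees, in strictly increasing order, are as follows.

| Nodes | Degree |
|---|---|
| $a_0^+$ | $m(m+1)/2$ |
| box nodes | $m(H-1)+2$ |
| $a_s^\pm$ | $H^m+1$ |
| $a_g^\pm$ for $0<g<s$ | $H^m+m(m+1)/2$ |
| $c_i^-$ in relay 1 | $H^m(H-1)/2$ |
| all other $c_i^\pm$ | $H^m(H-1)/2+i$ |

Suppose that $c_i^+$ and $c_i^-$ in relay $g$ have different labels at iteration $t\ge1$, for every $i$. This holds for $g=t=1$. The box node $x$ then has exactly $x_i$ neighbors with the label of $c_i^+$. So the box nodes of the relay have distinct labels at iteration $t+1$.

Choose $x$ with $\mu(x)\ne0$. The outputs see its label $1+\mu(x)$ and $1-\mu(x)$ times, so they differ at iteration $t+2$. In the next relay, $c_i^+$ sees the label of $a_g^+$ and $c_i^-$ does not, so they differ at iteration $t+3$. Induction and Lemma 1.2(2) finish the proof. ∎

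**Complexity of the Protocol.**

**Lemma 3.3.** *In any $b$-bit protocol of the chosen kind run on $M^0$, the nodes $a_s^\pm$ have equal histories after $sD$ rounds.*

*Proof.* Call a relay *quiet* if its box nodes share one history, its outputs share one history, and $c_i^+,c_i^-$ share one history for each $i$. We prove the following by induction on $g\ge1$, and then on $k$:

> After round $k\le gD$, the nodes $a_g^\pm$ have equal histories and relays $g+1,\dots,s$ are quiet.

This is clear for $k=0$. Assume it holds after round $k-1$, and consider a relay after relay $g$ in round $k$.

- Each of $c_i^\pm$ receives $i$ copies of the input message and $|X|(H-1)/2$ copies of the box message.
- Each box node receives $H-1$ copies of the message of each channel pair and two copies of the output message.
- Each output receives $|X|$ copies of the box message, since $\sum_x\mu(x)=0$. The outputs also receive equal contributions from the next relay or from their loops.

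So these relays stay quiet. The nodes $a_g^\pm$ likewise receive equal contributions from relay $g+1$ or from their loops.

It remains to compare what $a_g^\pm$ receive from the box nodes of relay $g$. In every round before $k$, each of these box nodes received two copies of the common message of $a_g^\pm$. In rounds up to $(g-1)D$, its whole aggregate was independent of $x$, by the statement for $g-1$. For $g=1$ there are no such rounds.

At most $D$ other rounds precede round $k$. Let $\alpha_i$ and $\beta_i$ list the messages of $c_i^+$ and $c_i^-$ in those rounds, padded with zeros. Let $f$ be the resulting observable function. The history of $x$, and hence its message in round $k$, is a function of $f(x)$. By Lemma 3.1, $a_g^+$ and $a_g^-$ receive the same multiset of messages from the box nodes. ∎

Combining the lemmas with Lemma 1.2(1) and the node count gives the following.

**Theorem 3.4.** *Let $s,D,b\ge1$. There are two graphs with at most $s\,2^{38bD^2}$ nodes that WL distinguishes within $3s+1$ iterations, but no $b$-bit sum protocol distinguishes within $sD$ rounds. The same holds for $b$-bit monoid protocols with at most $s\,2^{38bD}$ nodes.*

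*In particular, let $4\le T\le n^{1-\varepsilon}$ and $b\le(\varepsilon/38)\log n$. For a fixed pair of graphs on at most $n$ nodes that WL distinguishes within $T$ iterations, sum protocols can require $\Omega(T\sqrt{(\log n)/b})$ rounds. Monoid protocols can require $\Omega(T(\log n)/b)$ rounds.*

For larger $b$, these expressions are $O(T)$, and the usual locality bound takes over. Since each hard pair is fixed, neither random weights nor weights trained on that pair help.

A GNN with $L$ layers that sums $d$ coordinates of $b$ bits thus needs

$$Ld\sqrt b=\Omega\big(T\sqrt{\log n}\big).$$

For $L=O(T)$ and $d=O(1)$, this forces $b=\Omega(\log n)$, which is optimal by [ACI+22].

## 4 Upper Bounds

We now state the matching upper bounds. Their proofs are in Appendix B.

**Depth and Size.** When $w$ exceeds a suitable power of $\log n$, the tradeoff of [ACI+22] already matches our depth bound. A hash function built from digit extraction [BMM98] covers all widths from 4 upward. Unlike theirs, it uses real-valued random weights.

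**Theorem 4.1.** *Fix $C>0$, and let $T\le n$ and $4\le w\le n$. There is a distribution over ReLU GNNs of width at most $w$, consisting of $T$ blocks of depth $O(\log n/\log w)$, with the following guarantee. On each graph with at most $n$ nodes, with probability at least $1-n^{-C}$, the features after block $t$ induce the same partition as $\ell^{(t)}$ for every $t\le T$.*

Apply this, with $2n$ in place of $n$, to the disjoint union of two graphs. Together with Corollary 2.4, it shows that for $5\le T\le n^{1-\varepsilon}$ the optimal depth is $\Theta(T\log n/\log w)$. Taking $w=4$ shows that the optimal size is $\Theta(T\log n)$.

**Message Size.** Lemmas 3.2 and 3.3 with $s=b=1$ give two nodes with different labels $\ell^{(3)}$ that a one-bit sum protocol needs $\Omega(\sqrt{\log n})$ rounds to separate. No pair of nodes is asymptotically harder.

**Theorem 4.2.** *For $0<\delta<1$, there is a distribution over one-bit sum protocols with $O(\sqrt{\log n}+\log(1/\delta))$ rounds with the following guarantee. In a graph with at most $n$ nodes, any two given nodes with different labels $\ell^{(3)}$ receive different histories with probability at least $1-\delta$.*

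This is consistent with the $\Omega(\log n)$ bound of [ACI+22], which concerns failure probability $O(1/n)$ per pair.

## References

[ACI+22] A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.

[AGA+23] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

[AL15] A. Alpers and D. G. Larman. The smallest sets of points not determined by their X-rays. *Bulletin of the London Mathematical Society*, 2015.

[BKR24] C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. *ICML*, 2024.

[BMM98] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

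[CFI92] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[CGWS26] G. Cui, Y. Guo, Z. Wei, and H.-H. Su. How hard is it for message-passing GNNs to simulate one step of the Weisfeiler-Lehman test? *NeurIPS*, 2026. arXiv:2410.01308.

[GJ95] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[Gro99] M. Grohe. Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica*, 1999.

[HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

[KB23] S. Khalife and A. Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.

[KLRS96] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory, Series A*, 1996.

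[Lou20] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[MPŠ08] J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from k projections? *SIAM Journal on Discrete Mathematics*, 2008.

[MRF+19] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

[Odl88] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 1988.

[Tel16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[XHLJ19] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[Zue89] Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady*, 1989.

## Appendix A: Omitted Proofs of Section 2

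We use two published results.

- [GJ95] Suppose a family of sets is indexed by $W$ real parameters, and membership can be decided by an algorithm using at most $t$ arithmetic operations and comparisons on reals. Then its VC dimension is $O(Wt)$.
- [HW87] Suppose a family of subsets of a finite set has VC dimension at most $d\ge1$, and each member contains at least half of the points. Then some set of $O(d)$ points meets every member.

*Proof of Theorem 2.5.* Let $N=\lceil n^{2c}\rceil$ and $s=\lfloor(T-2)/3\rfloor$. Call a GNN *small* if its width is at most $N$ and $\prod_k(30w_k)\le N^s/2$. Its *failure set* consists of the keys $\kappa$ for which $a_s^\pm$ have equal features at every layer on $M_\kappa^0$. By Lemma 2.2, the failure set of a small GNN contains at least half of the keys.

A small GNN has depth at most $s\log N\le N^2$. Padding it with zero weights to width $N$ and depth $N^2$ leaves its failure set unchanged. It then has $N^{O(1)}$ parameters. Given these and the matrix $M_\kappa^0$, we can decide membership in the failure set by running the GNN, using $N^{O(1)}$ operations. By the two results above, some nonempty set $J$ of $N^{O(1)}$ keys meets the failure set of every small GNN.

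Let $G$ be the disjoint union of the lifts of $M_\kappa^0$ and $M_\kappa^1$ over $\kappa\in J$. It has $N^{O(1)}$ nodes, with an absolute constant in the exponent. This is at most $n$ when $c$ is small enough.

Suppose the final features of a GNN determine the labels $\ell^{(T)}$ on $G$. By Lemma 2.1, it distinguishes $M_\kappa^0$ from $M_\kappa^1$ for every $\kappa\in J$. By Lemma 1.2(1), it is not small. By Theorem 2.3, its depth is at least $s$.

If $\prod_k(30w_k)>N^s/2$, both bounds follow as in Corollary 2.4. Otherwise its width exceeds $N$. Then its size exceeds $N\ge T\log n$. Moreover, $\log n/\log w=O(1)$, so depth at least $s$ gives the depth bound. ∎

## Appendix B: Upper Bounds

### B.1 Depth and Size

**Lemma B.1.** *Let $P$ be a nonzero integer combination of monomials $\prod_{i=1}^r\xi_{i,d_i}$, where all $\xi_{i,d}$ are independent and uniform in $[0,1]$. Then $\Pr[|P|<\eta]\le3^r\sqrt\eta$ for all $\eta>0$.*

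*Proof.* By Markov's inequality, it suffices to show $\mathbb E|P|^{-1/2}\le3^r$. For $r=0$, this holds because $P$ is a nonzero integer.

For $r\ge1$, choose a variable $\xi=\xi_{r,d}$ that occurs in $P$. Write $P=\xi P_1+P_0$, where neither $P_1$ nor $P_0$ involves $\xi$. Then $P_1$ is a nonzero polynomial of the same kind with $r-1$ factors. Since $\int_0^1|\xi+a|^{-1/2}d\xi\le2\sqrt2$ for every real $a$, we get $\mathbb E|P|^{-1/2}\le3\,\mathbb E|P_1|^{-1/2}$. ∎

*Proof of Theorem 4.1.* Put

$$q=\lfloor w/2\rfloor,\qquad r=\Big\lceil\frac{(C+5)\log n}{\log q}\Big\rceil,\qquad R=q^r.$$

Between blocks, node $v$ holds a scalar $y_v\in[0,1]$, initially 1. Each block draws independent uniform weights $\omega\in[0,R^6]$, $\theta\in[0,1]$, and $\xi_{i,d}\in[0,1]$ for $1\le i\le r$ and $0\le d<q$. It then performs three steps.

1. Compute $S_v=ny_v+\sum_{u\in\mathcal N(v)}y_u\in[0,2n]$.
2. Find the first $r$ base-$q$ digits $d_1,\dots,d_r$ of the fractional part of $\omega S_v+\theta$.
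3. Replace $y_v$ by $\prod_i\xi_{i,d_i}$.

*Correctness.* We maintain that, in block $t$, nodes with equal labels $\ell^{(t)}$ have equal sums $S_v$, and nodes with different labels have sums at least $R^{-6}$ apart. This holds for $t=1$, since $S_v=n+\deg v$.

If $u$ and $v$ obtain the same digits, then $\omega(S_u-S_v)$ is within $1/R$ of an integer. When their labels differ, this quantity is uniform on an interval of length at least 1. So the event has probability at most $4/R$. Barring these events, different labels receive different monomials, which almost surely take different values.

Now consider the sums in the next block. As a combination of these monomials, a node's sum determines its label $\ell^{(t+1)}$. Its own monomial is the only one with coefficient at least $n$, and subtracting $n$ leaves the neighbor counts. So for two nodes with different labels $\ell^{(t+1)}$, the difference of their sums is a polynomial as in Lemma B.1. The digits are independent of the $\xi_{i,d}$, so this difference is below $R^{-6}$ in absolute value with probability at most $3^rR^{-3}\le1/R$.

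*Implementation.* The first layer computes $z_0=(\omega S_v+\theta)/R^8\in[0,1)$. It initializes a remainder $z=z_0$ and a product $y=1$. We extract $9r$ digits of $z_0$, of which the last $r$ are $d_1,\dots,d_r$.

Let $\eta=R^{-10}$. For each digit, one layer of width $2q$ copies $z$ and $y$ and computes the units in

$$\rho_d=\frac{\mathrm{ReLU}(qz-d+\eta)-\mathrm{ReLU}(qz-d)}{\eta},\qquad1\le d<q.$$

Unless $qz\in(d-\eta,d)$, the value $\rho_d$ is the indicator of $qz\ge d$. Set $\rho_0=1$ and $\rho_q=0$.

A second layer computes the new remainder $qz-\sum_{d=1}^{q-1}\rho_d$ and the $q$ values

$$\mathrm{ReLU}(y-1+\rho_d-\rho_{d+1}),\qquad0\le d<q.$$

The value indexed by the current digit equals $y$, and the others are zero. The new product is a linear combination of these values, which the next layer absorbs. Its coefficients are 1 for the first $8r$ digits and $\xi_{i,d}$ for digit $8r+i$. A final layer outputs $y$, so the block has depth $18r+2$.

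If some $\rho_d$ is first incorrect at digit $i$, then $q^iz_0$ lies strictly below an integer by less than $\eta$. The fractional part of $R^9z_0=R(\omega S_v+\theta)$ then exceeds $1-1/R$. Over the choice of $\theta$, this has probability $1/R$.

A union bound over nodes, pairs and blocks gives total failure probability at most $4Tn^2/R\le n^{-C}$. ∎

### B.2 Message Size

For $e\in\{0,1\}^k$, write $y^e=\prod_iy_i^{e_i}$. The next lemma adapts the method used to count threshold functions in [Zue89, Odl88].

**Lemma B.2.** *Let $P$ be a nonzero real polynomial with at most $n$ terms in $z,y_1,\dots,y_k$ and possibly other variables. At most $2^{2\sqrt{\log n}+3}$ vectors $e\in\{0,1\}^k$ make $P$ vanish identically under the substitution $z=y^e$.*

*Proof.* Let $E$ be the set of these vectors. The monomials $y^e$ are distinct roots of $P$ as a polynomial in $z$, so

$$P=P_0\prod_{e\in E}(z-y^e)$$

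for a nonzero polynomial $P_0$.

Assign generic real weights to the variables. The heaviest monomial of $P$ is the product of the heaviest monomials of the factors. Any other choice of one monomial per factor has smaller total weight. Hence two generic weightings that select the same monomial of $P$ select the same monomial of every factor.

The choice in the factor $z-y^e$ is determined by the side of the hyperplane with normal $(1,-e)$ on which the weighting lies. So the arrangement of these hyperplanes has at most $n$ regions.

An arrangement has at least as many regions as *flats*, meaning intersections of subfamilies of its hyperplanes. To see this, fix a hyperplane. The number of regions equals the number after deleting it plus the number induced on it. The number of flats is at most the corresponding sum. Both counts are 1 for an empty arrangement, so induction applies. Thus the normals span at most $n$ distinct subspaces.

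A subspace of dimension at most $j$ contains at most $2^j$ normals, since its vectors are determined by at most $j$ coordinates. If $|E|\ge2^{2j+1}$, there are at least $(|E|-2^j)^j\ge2^{2j^2}$ ordered independent $j$-tuples of normals. Each $j$-dimensional subspace contains at most $2^{j^2}$ of these tuples. Hence $2^{j^2}\le n$. This fails for $j=\lfloor\sqrt{\log n}\rfloor+1$, which gives the bound. ∎

*Proof of Theorem 4.2.* Let

$$k=\big\lceil2\sqrt{\log n}+\log\log n+\log(16/\delta)\big\rceil.$$

Draw independent uniform vectors $e_i\in\{0,1\}^k$, one for each possible degree $i$. Let $x_i(v)$ be the number of neighbors of $v$ with degree $i$. The protocol has three stages.

1. Every node sends 1 and so learns its degree.
2. A node of degree $i$ sends the $k$ bits of $e_i$. Node $v$ thereby learns $\Lambda x(v)=\sum_ix_i(v)e_i$.
3. For $\lceil\log(2/\delta)\rceil$ rounds, node $v$ sends $\psi(\Lambda x(v))$. Here $\psi$ is a uniformly random Boolean function, shared by all nodes and drawn afresh in each round.

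The vector $x(v)$ carries the same information as $\ell_v^{(2)}$. Suppose $\ell_u^{(3)}\ne\ell_v^{(3)}$. Then the multisets of vectors $x(\cdot)$ over the two neighborhoods differ. Indeed, equal multisets would give equal multisets of neighbor degrees, hence $\ell_u^{(2)}=\ell_v^{(2)}$, and then $\ell_u^{(3)}=\ell_v^{(3)}$.

Let $\nu$ be the difference of the two multiplicity functions, and put

$$P=\sum_x\nu(x)\prod_iz_i^{x_i}.$$

This is a nonzero polynomial with at most $n$ terms.

Some point of the support of $\nu$ is identified by its values on a set $I$ of at most $\log n$ coordinates. This is the standard halving argument (see [KLRS96]): repeatedly choose a coordinate that is not constant on the remaining points, and keep the points with its least frequent value.

Substitute $z_i=y^{e_i}$ for all $i\notin I$. The term of the identified point cannot cancel, so $P$ stays nonzero. Now substitute the variables in $I$ one at a time. The number of terms never increases. By Lemma B.2, the final polynomial is zero with probability at most

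$$(\log n)\,2^{2\sqrt{\log n}+3-k}\le\delta/2.$$

If it is nonzero, the neighborhoods of $u$ and $v$ have different multisets of values $\Lambda x(\cdot)$. In each round of stage 3, the difference of the sums they receive is then a nonzero linear form in independent uniform bits. It vanishes with probability at most $1/2$. So stage 3 fails with probability at most $\delta/2$. ∎
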